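# ℓ₁-Regularized Logistic Autoregression: The Worst-Case Sparsity Exponent Is Doubly Exponential in the Number of Lags

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pandit *et al.* showed that ℓ₁-regularized M-estimation learns an $s$-sparse slice of a $p$-lag, $N$-variable discrete autoregression from order $s^3\log(Np)$ samples, up to factors that depend on a spectral bound and a contraction coefficient. We ask what remains of this guarantee when these two quantities are not controlled. We consider binary logistic networks in which every slice has ℓ₁ norm at most $R$ and the slice being estimated is $s$-sparse. For fixed $R\ge4$ and $p\ge2$, the worst-case sample complexity of ℓ₁-regularized maximum likelihood is still polynomial in $s$. However, its exponent is $\exp(R^{\Theta(p)})$ when $R^p$ is large. With $R$ fixed and order $\log\log s$ lags, the sample complexity is $e^{\Theta(s)}\log(Np)$. The lower bounds hold for all losses and all regularization parameters at once. The cause is the penalty: with suitable geometric weights on the lags, $(se^{R})^{O(p)}\log(Np)$ samples suffice throughout the class.**

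***Index Terms*—Autoregressive processes, Lasso, sample complexity, lower bounds, restricted strong convexity, analytic continuation.**

## I. Introduction

We study a time series $\boldsymbol x^t\in\{-1,1\}^N$ whose coordinates are conditionally independent given the past, with

$$\mathbb E[x_i^t\mid \text{past}]=\tanh\big(b_i+\langle\Theta_i^*,\mathbf X^{t-1}\rangle\big).\tag{1}$$

Here $\mathbf X^{t-1}=[\boldsymbol x^{t-1}\cdots\boldsymbol x^{t-p}]$, the offsets $b_i$ are known, and the slices $\Theta_i^*\in\mathbb R^{N\times p}$ are unknown. This is the logistic Bernoulli AR($p$) process, a common model for spike trains. A slice with at most $s$ nonzero entries is usually estimated by

$$\widehat\Theta_i\in\operatorname*{argmin}_{\beta\in\mathbb R^{N\times p}}\ \frac1n\sum_{t=1}^n\mathcal L_t\big(x_i^t;\,b_i+\langle\beta,\mathbf X^{t-1}\rangle\big)+\lambda_n\|\beta\|_1.\tag{2}$$

Pandit *et al.* [1] analyze (2) for a broad class of losses and every $p$. They require $n\gtrsim GC_{\mathcal X}^{-6}s^3\log(Np)$, where $C_{\mathcal X}^2$ is a lower bound on the spectral density and $G$ depends on a contraction coefficient. They note that $C_{\mathcal X}$ is hard to bound in terms of the parameters, and they ask whether the power of $s$ is optimal.

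A natural improvement would keep a small power of $s$ and replace both quantities by a bound on the size of the parameters. We show how far such an improvement can go.

### A. Key Contributions

Assume only that $|b_j|+\|\Theta_j^*\|_1\le R$ for all $j$, where $R\ge4$.

Theorem 1 constructs networks on which every estimator of the form (2) gets a quarter of the true coefficients zero or of the wrong sign. This persists up to $\exp(c\min\{s,K_-\log s\})$ samples, where $K_-$ is doubly exponential in $p$. The networks contain many noisy variables at lag one that together imitate the signal at lag $p$, at a smaller cost in ℓ₁ norm.

Theorem 2 gives an upper bound of the same form for every network in the class, with no spectral or mixing assumption. In particular, (2) has polynomial sample complexity for each fixed $R$ and $p$.

Theorem 3 shows that penalizing recent lags more heavily reduces the exponent to $O(p)$. With two lags and $R$ of order $\log s$, the unweighted program needs exponentially many samples and the weighted one polynomially many.

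### B. Previous Work

Hall *et al.* [2] treat one lag, obtaining curvature from the conditional variance of the newest observation. Mark *et al.* [3] treat two lags under additional restrictions on the degrees. Arbitrary lags are covered in [1], and by Ost and Reynaud-Bouret [4] under conditions on a space-time decomposition of the process. For independent samples from Ising models with bounded ℓ₁ coupling, sparse logistic regression has sample complexity of fixed polynomial degree [5]. By Theorem 1, no fixed degree works across couplings and lags in model (1).

Several failures of ℓ₁ methods are known. Bento and Montanari [6] exhibit failures of exact support recovery in Ising models. Zhang *et al.* [7] and Kelner *et al.* [8] construct hard designs for linear regression. Closest to our examples is the work of Kelner *et al.* [9], where latent variables defeat the Lasso for Gaussian designs and a rescaling repairs it. Theorem 3 is in the same spirit.

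In our setting the design cannot be chosen freely. It must be generated by (1), with bounded weights and with noise in every coordinate. Theorem 2 shows that this limits the failure, so the question is its exact size. We know of no earlier bounds that identify this dependence on $p$.

The lower bound uses the null space characterization of ℓ₁ recovery [10], a simple form of the ℓ₁ quotient property [11], Maurey's sampling argument [12], and Gauss quadrature [13]. The upper bound uses the framework of [14] and Cauchy's method of majorants. Bounding a statistical distance from below by analytic continuation is an idea familiar from population recovery [15].

Sections II and III give the setting and the results. Sections IV and V prove the lower bound, and Sections VI and VII prove the upper bounds.

*Notation:* The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. We write $\beta_S$ for the restriction of $\beta$ to a set $S$ of entries, and $\beta_k$ for its column at lag $k$. The letters $c,C$ denote positive absolute constants that may change from line to line.

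## II. Models and Methods

### A. Networks With Bounded Coupling

A network (1) has *coupling at most $R$* if $|b_j|+\|\Theta_j^*\|_1\le R$ for every $j$. All conditional means then lie in $[-\tanh R,\tanh R]$, so there is a unique stationary law. We observe $\boldsymbol x^{-p+1},\dots,\boldsymbol x^n$ under this law.

We fix one slice $\Theta_i^*$, with support $S$ of size at most $s$. The other slices need not be sparse. This corresponds to the identity dictionary and the choice $\mathcal U=\{i\}$ in [1, Th. 1].

### B. Regularized M-Estimation

For the upper bounds we use local versions of Assumptions (A2) and (A3) of [1].

(L1) The map $v\mapsto\mathcal L_t(x;v)$ is convex and twice differentiable, and $\partial_v^2\mathcal L_t\ge\kappa>0$ for $|v|\le R+1$.

(L2) For $|v|\le R$ we have $|\partial_v\mathcal L_t|\le C_{\mathcal L}$, and $\mathbb E\,\partial_v\mathcal L_t(x;v)=0$ when $x$ is a sign with mean $\tanh v$.

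The negative log-likelihood $\log\cosh v-xv$ satisfies both, with $\kappa=\cosh^{-2}(R+1)$ and $C_{\mathcal L}=2$. As in [1], the normalized squared error is $\mathrm{NSE}=\|\widehat\Theta_i-\Theta_i^*\|_F^2/\|\Theta_i^*\|_F^2$.

## III. Main Results

Define

$$K_-:=\exp\Big(\tfrac1{512}\max\{R,R^{p/9}\}\Big),\qquad K_+:=\exp\big(C(4R)^{p-1}\big).$$

**Theorem 1.** *Let $R\ge4$, $p\ge2$, $s\ge2$, and*

$$n\le c\exp\big(c\min\{s,\,K_-\log s\}\big).\tag{3}$$

*There is a network with coupling at most $R$ and $N\le s+(nR^p)^{Cp}$ variables, and a slice $\Theta_i^*$ with $s$ entries equal to $1/s$ and all others zero, such that the following holds with probability at least $0.9$. For every function $\mathcal Q:\mathbb R^n\to\mathbb R$ and every $\lambda>0$, each local minimizer $\widehat\Theta_i$ of*

$$\beta\mapsto\mathcal Q\big(\langle\beta,\mathbf X^0\rangle,\dots,\langle\beta,\mathbf X^{n-1}\rangle\big)+\lambda\|\beta\|_1$$

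*is nonpositive on at least $s/4$ entries of $S$. In particular, $\mathrm{NSE}\ge1/4$. If $p=2$, every slice of the network is $s$-sparse.*

**Theorem 2.** *Let $R\ge1$, $p\ge2$, $s\ge2$ and $\alpha\in(0,1)$. Consider any network with coupling at most $R$, any $s$-sparse slice, and losses satisfying (L1) and (L2). Put*

$$\phi=\exp\big(-\min\{CRs,\,K_+\log s\}\big),\qquad\Lambda=\log\frac{4Np}{\alpha},\qquad\lambda_n=4e^{2R}C_{\mathcal L}\sqrt{\frac{2\Lambda}n}.$$

*If $n\ge16p\Lambda/\phi^2$ and $8\lambda_n<\kappa\phi$, then with probability at least $1-\alpha$ every solution of (2) satisfies*

$$\|\widehat\Theta_i-\Theta_i^*\|_1\le\frac{8\lambda_n}{\kappa\phi}.\tag{4}$$

**Theorem 3.** *Let $\varrho=12\sqrt s\cosh R$. If $\|\beta\|_1$ in (2) is replaced by $\sum_{k=1}^p\varrho^{p-k}\|\beta_k\|_1$, then Theorem 2 holds with $\phi=\varrho^{-2p}$.*

### A. Remarks on the Theorems

a) *Choice of loss and tuning:* The event in Theorem 1 does not depend on $\mathcal Q$ or $\lambda$. Both may therefore be chosen from the data, or with knowledge of $\Theta^*$. Nonconvex losses are included.

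b) *The spectral assumption:* The networks in Theorem 1 are feedforward and $p$-dependent, so they forget their past completely in a short time. They satisfy $C_{\mathcal X}^2\le s/n$, as shown in Section IV, and so do not contradict [1]. They show that bounded coupling cannot take the place of the hypotheses of [1] in a bound of fixed degree in $s$.

c) *Scaling with sparsity:* The cubic rate is exceeded already at moderate parameters. For $p=2$ and $R=7$, the conclusion of Theorem 1 holds for all $n\le cs^5$; see the end of Section V.

### B. Special Cases

Let $\mathsf n(s,p,R)$ be the infimum of the numbers $m$ with the following property. For every network with coupling at most $R$, every $s$-sparse slice with $\|\Theta_i^*\|_1\ge1$, and every $n\ge m\log(Np)$, with probability at least $2/3$ some $\lambda_n>0$ yields an ℓ₁-regularized maximum likelihood estimate with $\mathrm{NSE}<1/4$. Define $\mathsf n_{\rm w}$ in the same way for the weighted penalty.

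**Corollary 1.** *As $s\to\infty$:*

1. *For fixed $R\ge4$ and $p\ge2$, we have $s^{cK_-}\le\mathsf n\le s^{CK_+}$ and $\mathsf n_{\rm w}\le s^{Cp}$.*
2. *For fixed $R\ge4$ and $p=\lceil C\log\log s\rceil$, we have $\mathsf n=e^{\Theta(s)}$ and $\mathsf n_{\rm w}\le s^{O(\log\log s)}$.*
3. *For $p=2$ and $R=512\log s$, we have $\mathsf n\ge e^{cs}$ and $\mathsf n_{\rm w}\le s^C$.*

*Proof:* For the lower bounds, take the largest $n$ allowed by (3). In all three cases $\log(Np)=n^{o(1)}$, and in the last two $K_-\ge s$. For the upper bounds, note that $\mathrm{NSE}\le s\|\widehat\Theta_i-\Theta_i^*\|_1^2$. By (4), it suffices to have $n\ge e^{CR}sp\,\phi^{-2}\log(Np)$. ∎

Thus the exponent of $s$ is $\exp(R^{\Theta(p)})$ as $R^p\to\infty$. For two lags it is $e^{\Theta(R)}$ as $R\to\infty$.

## IV. Proof of Theorem 1

We first describe the functions that layers of noisy variables can compute on average. Let $\mathcal N_1$ consist of the functions $u\mapsto\tanh(au+b)$ on $[-1,1]$ with $|a|+|b|\le R$. Given $\mathcal N_q$, let $\mathcal H_q$ be its closed convex hull in the uniform norm, and set

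$$\mathcal N_{q+1}:=\{\tanh(RF):F\in\mathcal H_q\}.$$

All these sets are symmetric about zero.

**Proposition 1.** *Let $R\ge4$ and $p\ge2$, and let $u$ be the mean of $s$ independent uniform signs. There is $F\in\frac14\mathcal H_{p-1}$ with*

$$\mathbb E(u-F(u))^2\le C\exp\big(-c\min\{s,K_-\log s\}\big).$$

This is proved in Section V. The network begins with $s$ *sources*, which are variables with zero slice and zero offset. Let $u^t$ be their mean at time $t$.

**Lemma 1.** *Let $F\in\mathcal H_q$ and $\epsilon\in(0,1)$. One can add at most $(C(2R)^{2q}/\epsilon^2)^q$ variables, arranged in $q$ feedforward layers with coupling at most $R$, and find a vector $\gamma$ supported on the last layer, such that*

$$\|\gamma\|_1\le1,\qquad\big\|\langle\gamma,\boldsymbol x^{t+q}\rangle-F(u^t)\big\|_{L^2}\le\epsilon.$$

*Proof:* Let $M=\lceil36/\epsilon^2\rceil$. Approximate $F$ uniformly within $M^{-1/2}$ by a finite convex combination from $\mathcal N_q$, and draw $M$ independent terms from that combination. Some outcome $f_1,\dots,f_M$ has its average within $2/\sqrt M$ of $F$ in $L^2$.

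Create one variable for each $f_j$. If $q=1$ and $f_j=\tanh(au+b)$, give it offset $b$ and weight $a/s$ on each source at lag one. If $q>1$ and $f_j=\tanh(RF_j)$, apply the lemma inductively to $F_j$ with accuracy $\epsilon/(2R)$, obtaining $\gamma_j$. Give the new variable the weights $R\gamma_j$ at lag one and no offset.

In either case its conditional mean at time $t+q$ is within $\epsilon/2$ of $f_j(u^t)$ in $L^2$. Let $\gamma$ average the $M$ variables. Their conditionally independent noise contributes at most $1/\sqrt M$, so the total error is at most $3/\sqrt M+\epsilon/2\le\epsilon$. The count follows from the recursion. ∎

*The network.* Take $F$ from Proposition 1. If $c$ in (3) is small enough, then $\|u-F(u)\|_{L^2}\le\epsilon:=1/(60\sqrt n)$. Apply Lemma 1 to $4F$ with $q=p-1$, and divide the resulting vector by four. We obtain $\|\gamma\|_1\le1/4$ and

$$e_t:=u^{t-p}-\langle\gamma,\boldsymbol x^{t-1}\rangle,\qquad\mathbb Ee_t^2\le\frac1{900n}.\tag{5}$$

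Add $M_0=80n^2$ isolated variables with zero offset. Finally, add the variable $i$, with zero offset and weight $1/s$ on each source at lag $p$. Then $\langle\Theta_i^*,\mathbf X^{t-1}\rangle=u^{t-p}$. The claims about $N$, the coupling and the sparsity hold by construction.

Parseval's identity gives $\operatorname{Var}\langle\beta,\mathbf X^{t-1}\rangle\ge C_{\mathcal X}^2\|\beta\|_F^2$ for every $\beta$. The coefficients of $e_t$ have squared norm at least $1/s$, so (5) gives the bound in Remark b).

*An exact imitation on the sample.* Let $Z\in\{-1,1\}^{n\times M_0}$ record the isolated variables at times $0,\dots,n-1$. Then $\mathbb E\|ZZ^\top/M_0-I\|_F^2\le n^2/M_0$. By Markov's inequality and (5), with probability at least $0.9$,

$$ZZ^\top\succeq\tfrac12M_0I\qquad\text{and}\qquad\|e\|_2^2\le\tfrac1{32}.$$

On this event, $\gamma'=Z^\top(ZZ^\top)^{-1}e$ satisfies $Z\gamma'=e$ and

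$$\|\gamma'\|_1\le\sqrt{M_0}\,\|\gamma'\|_2\le\sqrt2\,\|e\|_2\le\tfrac14.$$

Placing $\gamma$ and $\gamma'$ at lag one gives a matrix $\beta^\circ$ with

$$\|\beta^\circ\|_1\le\tfrac12,\qquad\langle\beta^\circ,\mathbf X^{t-1}\rangle=\langle\Theta_i^*,\mathbf X^{t-1}\rangle\quad(1\le t\le n).$$

*Consequence for minimizers.* Suppose a local minimizer is nonpositive on exactly $s'$ entries of $S$. Moving in the direction $\beta^\circ-\Theta_i^*$ leaves $\mathcal Q$ unchanged. The one-sided derivative of the ℓ₁ norm in this direction is at most

$$\frac12+\frac{s'}s-\frac{s-s'}s.$$

This derivative must be nonnegative, so $s'\ge s/4$. Each of these entries has error at least $1/s$, and $\|\Theta_i^*\|_F^2=1/s$. Hence $\mathrm{NSE}\ge1/4$. ∎

## V. Imitating a Linear Function: Proof of Proposition 1

The first lemma writes the classical Padé approximant of the logarithm as a sum of sigmoids. Its order of contact with the identity is exponential in its total weight.

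**Lemma 2.** *For each $k\ge1$ there is a function $\pi_k(v)=\sum_{j=1}^kc_j\tanh(v-\mu_j)$ with $c_j>0$, such that*

$$\sum_jc_j\le1+2\log k,\qquad|\mu_j|\le1+\log k,\qquad|v-\pi_k(v)|\le|v|\tanh^{2k}v\quad(v\in\mathbb R).$$

*Proof:* Let $P$ be the Legendre polynomial of degree $k$, with $P(1)=1$. We use the following standard facts [13]. On $[-1,1]$ we have $|P|\le1$ and $|P'|\le k^2$. The zeros $\xi_j$ of $P$ lie in $(-1,1)$. They are the nodes of a symmetric quadrature rule on $[-1,1]$, with weights $\omega_j>0$, that is exact up to degree $2k-1$.

Put $\mu_j=\operatorname{artanh}\xi_j$ and $c_j=\omega_j/(2(1-\xi_j^2))$. The derivative bound gives $1-|\xi_j|\ge k^{-2}$, and the bound on $\mu_j$ follows. By symmetry and exactness,

$$\sum_jc_j=\frac12\sum_j\frac{\omega_j}{1-\xi_j}=\frac12\int_{-1}^1\frac{1-P(\xi)}{1-\xi}\,d\xi\le\frac12\int_0^2\min\{k^2,2/x\}\,dx=1+2\log k.$$

Since $\pi_k$ is odd, we may take $v>0$. Put $z=\coth v$. We have $\tanh(v-\mu_j)=-\xi_j+(1-\xi_j^2)/(z-\xi_j)$ and $\sum_jc_j\xi_j=0$. Therefore

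$$\pi_k(v)=\frac12\sum_j\frac{\omega_j}{z-\xi_j},\qquad v=\frac12\int_{-1}^1\frac{d\xi}{z-\xi}.$$

Apply exactness to the polynomial $\xi\mapsto(P(z)^2-P(\xi)^2)/(z-\xi)$. This gives

$$v-\pi_k(v)=\frac1{2P(z)^2}\int_{-1}^1\frac{P(\xi)^2}{z-\xi}\,d\xi\in\Big[0,\frac v{P(z)^2}\Big].$$

Finally $P(z)\ge z^k$, because each pair of zeros $\pm\xi_j$ contributes the factor $(z^2-\xi_j^2)/(1-\xi_j^2)\ge z^2$. ∎

To use Lemma 2 with large $k$ we need steep sigmoids. Layers of bounded coupling produce them exactly.

**Lemma 3.** *Let $R\ge4$ and $p\ge2$. There is $A\ge\frac12\max\{R,R^{p/9}\}$ such that $\tanh(Au+b)\in2\mathcal H_{p-1}$ whenever $|b|\le A/3$.*

*Proof:* For real $V$ write $Y=\tanh V$. Direct integration gives

$$h_B(V):=\frac12\int_{-B}^B\tanh(V+b)\,db=\operatorname{artanh}(Y\tanh B).$$

We give two rules that express $\tanh(gV)$ as a finite linear combination of functions $\tanh(a\,h_B(V))$. The *weight* of a combination is the sum of the absolute values of its coefficients.

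*Rule I: $g=2$, with weight $\sqrt3$, $a\le3$ and $B\le2/3$.* Take $\tanh B=1/\sqrt3$. The triple-angle formula gives

$$\tanh2V=\tfrac{\sqrt3}4\big(3\tanh3h_B-\tanh h_B\big).$$

*Rule II: $g=2m$ for any integer $m\ge1$, with weight at most $9m^2$, $a\le4m$ and $B\le1$.* Put $\rho_y(T)=2yT/(y^2+T^2)$. Expanding $\tanh(2lh)$ in partial fractions in the variable $\tanh h$ gives

$$\tanh(2lh)=\sum_{j=1}^la_j\,\rho_{t_j}(\tanh h),\qquad t_j=\tan\frac{(2j-1)\pi}{4l},\qquad a_j=\Big(l\sin\frac{(2j-1)\pi}{2l}\Big)^{-1}.\tag{6}$$

Here $0<a_j\le a_1\in[2/\pi,1]$, $\pi/(4l)\le t_1\le1/l$, and $t_j\ge(2j-1)t_1$.

We claim that, for $y>0$, the function $\rho_y(Y)$ is a combination of weight at most $1+4y^{-2}$ of functions $\tanh(2l\,h_B)$ with $l\le\lceil4/(3y)\rceil$ and $\tanh B\le3/4$. If $y\ge4/3$, take $l=1$ and $\tanh B=1/y$. Otherwise take $l=\lceil4/(3y)\rceil$ and $\tanh B=t_1/y\le3/4$. Then (6) becomes

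$$\rho_y(Y)=\frac1{a_1}\tanh(2l\,h_B)-\sum_{j=2}^l\frac{a_j}{a_1}\,\rho_{yt_j/t_1}(Y).$$

Every subscript on the right is at least $3y$, so we may use induction on $\lceil\log_3(4/(3y))\rceil$. The resulting weight is at most

$$\frac\pi2+(l-1)+\frac4{y^2}\sum_{j\ge2}\frac1{(2j-1)^2}\le\frac\pi2+\frac4{3y}+\frac1{y^2}\le1+\frac4{y^2}.$$

This proves the claim. Now apply (6) with $l=m$ and $h=V$, and use the claim on each term. Since $t_j\ge(2j-1)\pi/(4m)$, the weight is at most $m+8m^2$, and $a\le2\lceil16m/(3\pi)\rceil\le4m$. Rule II follows.

*Iteration.* Suppose that $\tanh(Au+b)\in W\mathcal H_q$ for all $|b|\le\nu A$. Approximating the integral by Riemann sums shows that $h_B(Au+b)\in BW\mathcal H_q$ for $|b|\le\nu A-B$. If $aBW\le R$, then $\tanh(a\,h_B(Au+b))\in\mathcal N_{q+1}$. A rule whose terms all meet this condition therefore gives the same statement at depth $q+1$. The slope becomes $gA$, the constant $W$ becomes the weight of the rule, and $\nu$ decreases by at most $B_{\max}/A$, where $B_{\max}$ is the rule's bound on $B$.

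Start at $q=1$ with $A=R/2$ and $W=\nu=1$, and perform $p-2$ steps.

- If $R<216$, use Rule I throughout. This is allowed because $2\sqrt3\le R$.
- If $R\ge216$, use Rule II with $m=\lfloor(R/36)^{1/3}\rfloor$, except that the last step uses Rule I. This is allowed because $36m^3\le R$.

Every step has $g\ge2$, and every step except possibly the last has $g\ge R^{1/9}$. This gives the stated bound on $A$. The total decrease in $\nu$ is at most $4B_{\max}/R\le2/3$, and the final weight is at most $\sqrt3$. ∎

*Proof of Proposition 1:* Take $A$ from Lemma 3, so that $K_-\le e^{A/256}$. If $A<64$, then $F=0$ works, since $\mathbb Eu^2=1/s$.

Otherwise set $k=\lfloor e^{A/32}\rfloor\ge e^{A/64}$ and $F(u)=\pi_k(Au)/A$. We have $1+\log k\le A/3$ and $2(1+2\log k)/A\le1/4$. By Lemmas 2 and 3, $F\in\frac14\mathcal H_{p-1}$ and

$$D:=\mathbb E(u-F(u))^2\le\mathbb E\tanh^{4k}(Au).$$

If $4kA^2\le\sqrt s$, the moment bound $\mathbb Eu^{4k}\le(4k/s)^{2k}$ gives $D\le s^{-k}$.

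If $4kA^2>\sqrt s$, then $\log s\le Ck^{1/4}$, because $A\le64\log k$. Split according to whether $|u|>1/256$. Hoeffding's inequality and the bound $\tanh x\le\exp(-e^{-2x})$ for $x\ge0$ give

$$D\le2e^{-cs}+\exp(-4ke^{-A/128})\le2e^{-cs}+e^{-4\sqrt k}\le2e^{-cs}+e^{-ck^{1/4}\log s}.$$

Since $k^{1/4}\ge K_-$, the proposition follows in both cases. ∎

For Remark c), take $F(u)=\pi_2(6u)/6$. Here $c_1=c_2=3/4$ and $|\mu_j|<1$, so $F\in\frac14\mathcal H_1$ when $R=7$. Lemma 2 gives $D\le6^8\,\mathbb Eu^{10}\le Cs^{-5}$, and the argument of Section IV applies unchanged.

## VI. Restricted Strong Convexity: Proofs of Theorems 2 and 3

Let $\Omega$ denote either penalty. Both are weighted ℓ₁ norms with $\Omega\ge\|\cdot\|_1$. Set $\delta=e^{-2R}/4$ and consider the narrow cone

$$\mathcal C_\Omega:=\{\Delta:\ \Omega(\Delta_{S^c})\le\Omega(\Delta_S)+\delta\,\Omega(\Delta)\}.$$

Let $\mathcal F_t$ be the history up to time $t$.

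**Proposition 2.** *For every $\Delta\in\mathcal C_\Omega$ and every history up to time $t-p$,*

$$\mathcal V:=\mathbb E\big[\langle\Delta,\mathbf X^t\rangle^2\mid\mathcal F_{t-p}\big]\ge\phi\,\Omega(\Delta)^2.$$

*Here $\phi$ is as in Theorem 2 for the ℓ₁ penalty, and as in Theorem 3 for the weighted penalty.*

*Proof for the weighted penalty:* Remove the lags $j<k$ from $\langle\Delta,\mathbf X^t\rangle$. This changes its $L^2$ norm by at most $\sum_{j<k}\|\Delta_j\|_1$. Given all older variables, what remains has variance at least $\|\Delta_k\|_2^2/\cosh^2R$. Hence

$$\|\Delta_k\|_2\le\cosh R\,\Big(\sqrt{\mathcal V}+\sum_{j<k}\|\Delta_j\|_1\Big).$$

On the cone, it follows that

$$\Omega(\Delta)\le3\,\Omega(\Delta_S)\le3\sqrt s\sum_k\varrho^{p-k}\|\Delta_k\|_2\le\frac\varrho4\Big(2\varrho^{p-1}\sqrt{\mathcal V}+\frac2\varrho\,\Omega(\Delta)\Big).$$

Thus $\Omega(\Delta)\le\varrho^p\sqrt{\mathcal V}$. ∎

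The ℓ₁ case is proved in Section VII.

*Proof of Theorems 2 and 3:* By (L2), each coordinate of the gradient of the empirical loss at $\Theta_i^*$ is an average of martingale differences bounded by $C_{\mathcal L}$. By Azuma's inequality, the gradient has sup norm at most $\delta\lambda_n$, except with probability $\alpha/2$.

Regard $\mathbf X^{t-1}$ as a vector. Let $\widehat\Sigma$ be the average of $\mathbf X^{t-1}(\mathbf X^{t-1})^\top$ over $1\le t\le n$, and let $\bar\Sigma$ be the average of the conditional expectations of these matrices given $\mathcal F_{t-1-p}$. An entry of $n(\widehat\Sigma-\bar\Sigma)$ is a sum of $p$ martingales, one for each residue of $t$ modulo $p$. Their increments have conditional range of length at most two.

By Hölder's inequality and Hoeffding's lemma, the moment generating function of this entry at $\theta$ is at most $e^{pn\theta^2/2}$. Hence

$$\mathbb P\big(\|\widehat\Sigma-\bar\Sigma\|_\infty>\phi/2\big)\le2(Np)^2e^{-n\phi^2/(8p)}\le\alpha/2.$$

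We work outside these two exceptional events. Proposition 2 then gives $\Delta^\top\widehat\Sigma\Delta\ge\frac\phi2\Omega(\Delta)^2$ on $\mathcal C_\Omega$.

Let $\widehat\Delta=\widehat\Theta_i-\Theta_i^*$ and $\Delta=\widehat\Delta/\max\{1,\Omega(\widehat\Delta)\}$. By convexity, the objective at $\Theta_i^*+\Delta$ is at most its value at $\Theta_i^*$. Since $\|\Delta\|_1\le1$, Assumption (L1) applies along the segment between them, and

$$\frac\kappa2\,\Delta^\top\widehat\Sigma\Delta\le\lambda_n\big(\delta\,\Omega(\Delta)+\Omega(\Delta_S)-\Omega(\Delta_{S^c})\big).$$

The left side is nonnegative, so $\Delta\in\mathcal C_\Omega$. Therefore $\frac{\kappa\phi}4\Omega(\Delta)^2\le2\lambda_n\Omega(\Delta)$, and $\Omega(\Delta)\le8\lambda_n/(\kappa\phi)<1$. This forces $\Delta=\widehat\Delta$ and proves (4). ∎

## VII. Analytic Continuation: Proof of Proposition 2 for the ℓ₁ Penalty

Fix the history up to time $0$, and normalize so that $\|\Delta\|_1=1$. Call the entries of $\mathbf X^p$ *sites*. Each site $v$ belongs to a time in $\{1,\dots,p\}$ and has a conditional mean $m_v$ given by (1). For $v\in S$, choose a sign $\sigma_v$ with $\sigma_v\Delta_v=|\Delta_v|$.

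For $z\in[0,1]$, modify the dynamics by giving each $v\in S$ the conditional mean $(1-z)m_v+z\sigma_v$. Let

$$g(z):=\mathbb E_z\langle\Delta,\mathbf X^p\rangle,$$

which is a polynomial in $z$. We show that $g$ is large at $1$, that it is controlled by $\mathcal V$ near $0$, and that it is bounded near $[0,1]$ in the complex plane.

At $z=1$ the sites of $S$ equal their signs, while every other site has mean at most $\tanh R\le1-4\delta$ in absolute value. The cone condition says that $\|\Delta_{S^c}\|_1\le(1+\delta)/2$. Hence

$$g(1)\ge1-(2-4\delta)\|\Delta_{S^c}\|_1\ge\delta.\tag{7}$$

Consider next the likelihood ratio of the modified law to the original one. The factor at a site $v\in S$ has conditional second moment

$$1+z^2\frac{(\sigma_v-m_v)^2}{1-m_v^2}\le1+z^2e^{2R}.$$

Iterated conditioning and the Cauchy–Schwarz inequality give

$$g(z)^2\le\mathcal V\,(1+z^2e^{2R})^s,\qquad0\le z\le1.\tag{8}$$

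Taking $z=1$ and using (7) proves $\mathcal V\ge e^{-CRs}$. It remains to prove $\mathcal V\ge s^{-K_+}$.

**Lemma 4.** *Let $w=\frac18(4R)^{1-p}$. Then $|g(z)|\le2$ for every complex $z$ within distance $w$ of $[0,1]$.*

The width $w$ depends on neither $N$ nor $s$.

*Proof:* Assign the radius $w$ to the variable $z$, and the radius $r_t=(4R)^{t-p}$ to each site at time $t$. Write $\mathbf r$ for the vector of radii. For a smooth function $F$ of $z\in[0,1]$ and of site variables in $[-1,1]$, set

$$[F]:=\sum_{\mathbf a\ne0}\frac{\sup|\partial^{\mathbf a}F|}{\mathbf a!}\,\mathbf r^{\mathbf a},$$

where the sum is over multi-indices. Two operations do not increase $[F]$.

*Multi-affine interpolation.* Replace $F$ by the function that is affine in each site variable and agrees with $F$ when all site variables are $\pm1$. Derivatives of order two or more in any one site variable then vanish. Every other derivative is an average of values of the corresponding derivative of $F$.

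*Substitution.* Replace some site variables by $[-1,1]$-valued functions $G_v$ of the remaining variables, where $[G_v]$ is at most the radius of $v$. Each Taylor coefficient of the composition is a polynomial, with nonnegative coefficients, in the nonconstant Taylor coefficients of $F$ and of the $G_v$. Bound each of these by its supremum and sum. The result is the series defining $[F]$, with the radius of each substituted site $v$ replaced by $[G_v]$.

Let $G_v$ be the modified conditional mean of a site at time $t$. We check that $[G_v]\le r_t$. Since $|\tanh|\le1$ on the strip $|\operatorname{Im}\zeta|\le\pi/4$, Cauchy's estimate gives $\sup_{\mathbb R}|\tanh^{(j)}|/j!\le(4/\pi)^j$. If $t=1$, then $m_v$ is constant. If $t\ge2$, the coupling bound gives

$$[m_v]\le\sum_{j\ge1}\Big(\frac{4Rr_{t-1}}\pi\Big)^j=\sum_{j\ge1}\Big(\frac{r_t}\pi\Big)^j\le\frac{r_t}2.$$

In both cases $[G_v]\le2w+(1+w)[m_v]\le r_t$.

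Start from $F_p=\langle\Delta,\mathbf X^p\rangle$, which has $[F_p]\le1$. Obtain $F_{t-1}$ from $F_t$ by substituting $G_v$ for each site at time $t$ and then interpolating. Because $F_t$ is multi-affine and the sites at time $t$ are conditionally independent, this takes the conditional expectation over time $t$. Thus $F_0=g$ and $[g]\le1$. Since $|g|\le1$ on $[0,1]$, Taylor expansion about the nearest point of $[0,1]$ proves the lemma. ∎

Put $f=g/2$ and $M(x)=\max_{|z-x|\le w/4}|f(z)|$ for $x\in[0,1]$. Hadamard's three-circles theorem, with radii $w/4$, $w/2$ and $w$, gives $M(x')\le M(x)^{1/2}$ whenever $|x'-x|\le w/4$.

By (7), $|f(1)|\ge\delta/2\ge2^{-6R}$. Set $J=\lceil4/w\rceil$ and $d=\lceil6R\,2^J\rceil+1$. Moving from $0$ to $1$ in $J$ steps, we obtain

$$M(0)\ge|f(1)|^{2^J}\ge2\cdot2^{-d}.\tag{9}$$

Let $\ell=we^{-R}/(8\sqrt s)$. By (8), $|f|\le\sqrt{\mathcal V}$ on $[0,\ell]$. Let $f_d$ be the polynomial of degree less than $d$ that interpolates $f$ at the points $j\ell/d$, $1\le j\le d$. For $|z|\le w/4$, Hermite's contour formula for the remainder, on the circle $|\zeta|=w$, gives

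$$|f(z)-f_d(z)|\le\tfrac43\big(\tfrac37\big)^d\le2^{-d}.$$

For the same $z$, Lagrange's formula gives

$$|f_d(z)|\le\sqrt{\mathcal V}\,\Big(\frac{wd}{2\ell}\Big)^{d-1}\frac{2^{d-1}}{(d-1)!}\le\sqrt{\mathcal V}\,\Big(\frac{ew}\ell\Big)^d.$$

Comparing these two bounds with (9) yields

$$\mathcal V\ge\big(16e^{1+R}\sqrt s\big)^{-2d}.$$

Since $J\le32(4R)^{p-1}+1$, $p\ge2$ and $s\ge2$, the right side is at least $s^{-K_+}$ when the constant in $K_+$ is large enough. This completes the proof of Proposition 2. ∎

## VIII. Discussion

Bounded coupling alone gives ℓ₁-regularized logistic autoregression a sample complexity that is polynomial in the sparsity for each fixed number of lags. The worst-case degree is doubly exponential in that number. Both bounds have the same origin. Variables at recent lags can amplify an older signal and so represent it more cheaply, and the imitation is exposed only when they saturate. Analyticity limits how well the saturation can be hidden. Penalizing recent lags more heavily removes the advantage.

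Several questions remain. Our bounds place the logarithm of the exponent between constant multiples of $R^{p/9}$ and $(4R)^{p-1}$, and we have not determined the correct base. For $p\ge3$ the auxiliary slices in our examples are dense, and we do not know whether the same exponent occurs when every slice is $s$-sparse. Finally, the lower bound uses exact identities for $\tanh$, so other link functions would need a different construction.
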